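\documentclass[10pt,letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}
\usepackage[round]{natbib}
\newcommand{\eq}[1]{Eq.~\ref{eq:#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Bounds on Query Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A process that seeks the maximum $x^*$ of a quadratic from noisy
evaluations must query away from $x^*$ in order to locate it.  For
unbiased queries whose error follows a power law, Pearlmutter derived
the asymptotic bound
$E[(x_t-x^*)^2] \geq \sigma t^{-1/2}/(\sqrt{8}\,a)$.  We prove it, with
the same constant, by one Cauchy--Schwarz inequality and one
telescoping sum.  Without the power law, the same proof gives the bound
as a limit superior, and gives his total regret bound
$\sigma\sqrt{t/2}$ for all large $t$.  A simple algorithm shows that
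the exponent is tight, and that the bound on every individual query is
false if the power law is simply dropped.
\end{abstract}

\section{Introduction}

A clinic adjusting a dose, or a shop adjusting a price, pays for every
setting it tries.  What matters to it is how quickly the settings
actually tried, the \emph{queries}, approach the best one.  When each
trial returns a noisy gradient, this is the subject of stochastic
approximation \citep{RM51}.  When it returns only a noisy value
\citep{KW52}, convergence is slower.  Think of a walker seeking a
rounded summit in fog with an unreliable altimeter.  The ground near
the top is almost level, so readings taken there say little about
where the top is.  To learn more the walker must give up height.

\citet{P05} quantified this for a quadratic with leading coefficient
$-a$ and noise of variance $\sigma^2$.  His main theorem says that, for
large $t$, unbiased queries satisfy
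\begin{equation} \label{eq:main}
  E[(x_t-x^*)^2] \geq \kappa\, t^{-1/2},
  \qquad \kappa = \frac{\sigma}{\sqrt{8}\,a}.
\end{equation}
His proof fits a line to the data, applies the Cram\'er--Rao bound to
its slope, recentres the leverage, passes from the slope to the
optimum, and compares the query with a best unbiased estimate.  It then
replaces the random leverage by its mean, assumes that the error is a
power of $t$, and solves for the exponent and coefficient.

Related $\sqrt{t}$ regret bounds are known for pricing and for bandit
optimisation \citep{KL03,C09,BR12,S13}.  The arguments closest to ours
are those of \citet{KZ14} for pricing and \citet{ZS22} for control,
which bound Fisher information by regret and then apply the van Trees
inequality.  \citet{G26} finds sharp constants by that method in a
model where only injected probes are informative.  These three papers
bound a worst case or a prior average, whereas \eq{main} concerns one
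fixed function.

Our aim is a direct proof of \eq{main} that needs no fitted line,
auxiliary estimator, prior or quoted information inequality.  The
ingredients are old.  The tradeoff between information and regret is in
the papers above, the Cauchy--Schwarz step is that of \citet{R45} and
\citet{C46}, and squaring a recursion of the form
$S_{t+1}=S_t+1/S_t$ is folklore.  What we add is the observation that
these alone give the theorem with its constant.

The statement needs some care.  Pearlmutter's proof uses three
conditions that his theorem does not list.  The power law is assumed
explicitly.  Gaussian noise and differentiation under the integral sign
enter through his form of the Cram\'er--Rao bound.  We prove \eq{main}
under these conditions, and show by example that it is false if any one
of them is omitted.

\section{Proof Sketch}

Slide the parabola sideways.  An unbiased query must follow it, and can
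do so only through the changes in earlier measurements.  Each
measurement changes in proportion to the distance of its query from the
peak.  It follows that the present squared error, multiplied by the
total of the past squared errors, is at least a constant.  But twice
this product is a lower bound on the growth of the \emph{square} of the
total in one step.  So the square grows at least linearly, and the
total at least as $\sqrt{t}$.

\section{Detailed Derivation}

Let $f(x)=f^*-a(x-x^*)^2$, with $a>0$ known.  The measurements are
$y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent Gaussians of mean
zero and variance $\sigma^2>0$.  A \emph{feedback process} computes
$x_t$ as a measurable function of $y_0,\dots,y_{t-1}$ and a random seed
independent of the noise.  We take all queries to have finite second
moments, and write
\[
  v_t = E[(x_t-x^*)^2], \qquad S_t=\sum_{\tau<t} v_\tau .
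\]

Let $E_\theta$ denote expectation when the peak is moved to $\theta$
with its height unchanged, so that $E=E_{x^*}$.  The process is
\emph{unbiased} if for all $t$ from some $t_0$ onwards
\begin{equation} \label{eq:unbiased}
  E_\theta[x_t-x^*]=\theta-x^* \qquad\text{for $\theta$ near $x^*$.}
\end{equation}
(The first query uses no data, so it cannot be unbiased.)  It is
\emph{regular} if this expectation may be differentiated at
$\theta=x^*$ under the integral over the seed and the measurements.
This is the usual Cram\'er--Rao condition.  We check below that it
holds whenever the mean squared errors are continuous in $\theta$.

\begin{theorem} \label{thm:main}
Every regular unbiased feedback process satisfies
\begin{equation} \label{eq:general}
  S_t \geq 2\kappa\sqrt{t-t_0} \quad (t\geq t_0)
  \qquad\text{and}\qquad
  \limsup_{t\to\infty} \sqrt{t}\,v_t \geq \kappa .
\end{equation}
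In particular, if $v_t=(kt^r)^2$ for large $t$, then \eq{main} holds
for all sufficiently large $t$.
\end{theorem}

\textbf{Proof:} Fix $t\geq t_0$.  Given the seed, the density of
$y_0,\dots,y_{t-1}$ is the product of their successive conditional
densities,
\[
  p_\theta = (2\pi\sigma^2)^{-t/2}
  \exp\Bigl(-\frac{1}{2\sigma^2}\sum_{\tau<t}
     \bigl(y_\tau-f^*+a(x_\tau-\theta)^2\bigr)^2\Bigr).
\]
Here each $x_\tau$ is a function of the seed and the measurements
alone, so
\[
  Z := \partial_\theta \log p_\theta \big|_{\theta=x^*}
     = \frac{2a}{\sigma^2}\sum_{\tau<t}(x_\tau-x^*)\,\xi_\tau .
\]
Each $\xi_\tau$ has mean zero and is independent of $x_\tau$ and the
earlier terms.  The terms are therefore orthogonal, and
$E[Z^2]=4a^2S_t/\sigma^2=S_t/(2\kappa^2)$.  Differentiating
\eq{unbiased} gives $E[(x_t-x^*)Z]=1$, so by Cauchy--Schwarz
$v_tS_t\geq 2\kappa^2$.  Hence
\begin{equation} \label{eq:step}
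  S_{t+1}^2-S_t^2 = 2v_tS_t+v_t^2 \geq 4\kappa^2+v_t^2 ,
\end{equation}
and summing gives the first part of \eq{general}.

If $v_t\leq\lambda t^{-1/2}$ for all large $t$, then
$S_t\leq 2\lambda\sqrt{t}+O(1)$, which forces $\lambda\geq\kappa$.
This is the second part.  Under a power law, $\sqrt{t}\,v_t$ must
therefore either tend to infinity or be eventually equal to a constant
no smaller than $\kappa$.  Both cases give \eq{main}. \hfill$\square$

\medskip
\textbf{Note:} An unbiased process is regular if each
$v_\tau(\theta)=E_\theta[(x_\tau-\theta)^2]$ is finite and continuous
near $x^*$.  Indeed, the functions $(x_t-x^*)\sqrt{p_\theta}$ and
$\partial_\theta p_\theta/\sqrt{p_\theta}$ are pointwise continuous in
$\theta$.  Their squared $L^2$ norms, $v_t(\theta)+(\theta-x^*)^2$ and
$\sum_{\tau<t}v_\tau(\theta)/(2\kappa^2)$, are continuous too.
Pointwise convergence together with convergence of norms implies
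convergence in $L^2$, so their product
$(x_t-x^*)\,\partial_\theta p_\theta$ is continuous in $L^1$.  By
Fubini's theorem, $E_\theta[x_t-x^*]$ is then an antiderivative of the
continuous function $\int(x_t-x^*)\,\partial_\theta p_\theta$, as
required.

\begin{corollary}[Bound on Instantaneous Regret]
A regular unbiased process has
\[
  \limsup_{t\to\infty}\sqrt{t}\,E[f(x^*)-f(x_t)]
  \geq \frac{\sigma}{\sqrt{8}} .
\]
Under a power law, $E[f(x^*)-f(x_t)]\geq\sigma/\sqrt{8t}$ for all
sufficiently large $t$.
\end{corollary}

\textbf{Proof:} The expected regret at time $t$ is $av_t$.
\hfill$\square$

\begin{corollary}[Bound on Total Regret]
Let $R_t=\sum_{\tau<t}\bigl(f(x^*)-f(x_\tau)\bigr)$.  With or without a
power law, a regular unbiased process has
$E[R_t]\geq\sigma\sqrt{t/2}$ for all sufficiently large $t$.
\end{corollary}

\textbf{Proof:} For $m\leq t$, Cauchy--Schwarz gives
$S_t\leq S_m+(t\sum_{\tau\geq m}v_\tau^2)^{1/2}$.  If $\sum v_\tau^2$
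converged we would have $S_t=o(\sqrt{t})$, contrary to \eq{general}.
So it diverges, and summing \eq{step} gives, for large $t$,
\[
  S_t^2 \geq 4\kappa^2(t-t_0)+\sum_{t_0\leq\tau<t}v_\tau^2
        \geq 4\kappa^2 t .
\]
Finally, $E[R_t]=aS_t$ and $2a\kappa=\sigma/\sqrt{2}$. \hfill$\square$

\medskip
This completes the proof of the bounds.  The rest of the paper concerns
their scope.

\begin{theorem}[Rate-Optimal Algorithm] \label{thm:alg}
For every $A>0$ there is a regular unbiased process with
\[
  \liminf_{t\to\infty}\sqrt{t}\,v_t=\frac{\sqrt{3}\,\kappa^2}{2A},
  \qquad
  \limsup_{t\to\infty}\sqrt{t}\,v_t
     =\frac{\sqrt{3}\,\kappa^2}{2A}+\sqrt{3}\,A .
\]
\end{theorem}

\textbf{Proof:} Let $d_n=\pm\sqrt{A}\,n^{-1/4}$, with independent fair
signs, and let $D_n=\sum_{j=1}^n d_j^2\sim 2A\sqrt{n}$.  Start from
$u_0=0$.  In round $n\geq1$, query $u_{n-1}+d_n$ and $u_{n-1}-d_n$,
obtaining $y_+$ and $y_-$.  Set
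\[
  z_n=u_{n-1}+\frac{y_+-y_-}{4ad_n},
  \qquad
  u_n=\frac{1}{D_n}\sum_{j=1}^n d_j^2z_j ,
\]
and make the third query of the round at $u_n$.

Since $f(u+d)-f(u-d)=4ad(x^*-u)$, the errors
$z_n-x^*=(\xi_+-\xi_-)/(4ad_n)$ are independent centred Gaussians of
variance $\kappa^2/d_n^2$.  So $u_n$ is unbiased with variance
$\kappa^2/D_n$.  For $n\geq2$ the first two queries of the round are
unbiased with variance $\kappa^2/D_{n-1}+d_n^2$.  The limits follow
from $t\sim3n$.  All the mean squared errors are continuous in $x^*$,
so the process is regular. \hfill$\square$

\medskip
\textbf{Note:} Here $v_t=O(t^{-1/2})$, so the exponent is tight.  We
make no claim that the constant is attained.  With $A=\kappa$, every
third query eventually violates \eq{main}, and a larger $A$ defeats any
positive constant put in place of $\kappa$.  Thus the limit superior in
Theorem~\ref{thm:main} cannot be made a limit inferior.  The paired
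probes follow \citet{KW52}, and the device of interleaving queries at
the current estimate appears in \citet[Section~4.3]{ACT16}.

\section{Discussion}

Pearlmutter suggested that a smooth prior would alter the regret bound
only by an additive constant.  Our proof confirms this when combined
with the integration by parts behind the van Trees inequality
\citep{GL95}.  Draw $x^*$ from a compactly supported $C^1$ density
$\rho$ with $J=\int\rho'^2/\rho<\infty$, and include this draw in all
expectations.  Take any feedback process, biased or not, whose expected
regret up to the horizon considered is finite.  Integrating
$(x_t-\theta)\,\partial_\theta(\rho p_\theta)$ by parts in $\theta$,
and then over the data, gives $E[(x_t-x^*)W]=1$, where
$W=Z+\rho'(x^*)/\rho(x^*)$.  As $Z$ has mean zero given $x^*$, we have
$E[W^2]=S_t/(2\kappa^2)+J$.  Both factors are thus square integrable,
which justifies the order of integration.  So \eq{step} holds from
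$t=0$ with $S_t+2\kappa^2J$ in place of $S_t$, and
\[
  E[R_t]\geq\sigma\sqrt{t/2}-\frac{\sigma^2J}{4a}.
\]

Knowing only the variance of the noise is not enough for any such
bound.  Suppose $\xi_t=\pm\sigma$ with equal probability.  Query $0$,
$1$ and $3$, and put $w_i=y_i+ax_i^2$.  Then
$2w_0-3w_1+w_2=2\xi_0-3\xi_1+\xi_2$.  This is at least $4\sigma$ if
$\xi_0>\xi_1$, at most $-4\sigma$ if $\xi_0<\xi_1$, and at most
$2\sigma$ in modulus otherwise.  It therefore reveals $\xi_1-\xi_0$,
and with it $2ax^*=w_1-w_0-(\xi_1-\xi_0)$.  All later queries can be
placed exactly at $x^*$.

Nor can regularity be omitted, as is also the case in sequential
estimation \citep{S80}.  With Gaussian noise again, draw $N\geq1$ with
probabilities $q_n=7\cdot8^{-n}$ and query $\pm\kappa2^N$.  These
queries have finite second moments.  As in Theorem~\ref{thm:alg} they
yield an estimate $z$ which, given $N$, is Gaussian with mean $x^*$ and
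variance $4^{-N}$.  Then $G_j=j^{-2}\exp(j^44^{-N}/2)\sin(j^2z)$ has
conditional mean $j^{-2}\sin(j^2x^*)$, and for $1\leq j\leq N$,
\[
  |G_j|\leq 2j^{-2}, \qquad |G_j-z|\leq N^4\bigl(4^{-N}|z|+|z|^3\bigr).
\]
For $t\geq2$ let $x_t$ be $0$, $(z-G_N)/q_N$ or $(G_{N-1}-G_N)/q_N$,
according as $N<t$, $N=t$ or $N>t$.  By the first estimate $x_t$ is
integrable, and its mean telescopes to $x^*$, whatever $x^*$ is.  By
the second, at $x^*=0$ we have $v_t=O(\sum_{n\geq t}n^88^{-n})$, which
decays exponentially.  In this example and the last, adding independent
centred jitter makes $v_t=1/t$ for large $t$, so assuming a power law
does not rescue \eq{main}.

Finally, the proof shows why gradients help.  A noisy gradient responds
to a shift of the peak by the same amount wherever it is measured, so
$E[Z^2]$ is proportional to $t$, and Cauchy--Schwarz forces only an
error of order $1/t$.  With noisy values $E[Z^2]$ is proportional to
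the regret already paid, and this produces the square root.

\end{document}
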